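\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of the Sample Bounds for\\ BLOTLESS Dictionary Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary update seeks a dictionary and its coefficients when the positions of the nonzero coefficients are known. Yu, Dai, Cvetkovi\'c and Zhu found three conditions that are necessary for this problem to have a unique solution, and gave explicit sample sizes at which each holds with a prescribed probability. We give a shorter, self-contained proof with the same constants. One row operation yields all three conditions. The first sample bound follows from one derivative, and the second turns out to be the first at a different confidence level. No concentration inequality is quoted. As a by-product, we obtain a sample size that suffices for unique recovery and is asymptotically optimal.
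\end{abstract}

\section{Introduction}
Many methods in signal processing, image denoising among them \cite{elad}, rely on a dictionary in which the signals of interest are sparse. To learn one from data is to factor a sample matrix as $\bm{Y}=\bm{D}\bm{X}$ with $\bm{X}$ sparse. Algorithms such as MOD \cite{mod}, K-SVD \cite{ksvd} and SimCO \cite{simco} do this by repeatedly choosing a sparsity pattern and refitting the dictionary. It is therefore natural to ask how many samples determine the dictionary once the pattern is correct.

For an unknown pattern, uniqueness has been studied by Spielman \emph{et al.} \cite{sww} in a random model and by Cohen and Gillis \cite{cohen} deterministically. Krzakala \emph{et al.} \cite{kmz} predicted thresholds by the methods of statistical physics. Zheng \emph{et al.} \cite{zheng} considered factors with prescribed supports. In factor analysis, it has long been known that prescribed zeros determine a factorisation up to scaling under a rank condition; see \cite{anderson,peeters}.

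Yu \emph{et al.} \cite{yu} took up the known-pattern question in their analysis of the block total least squares (BLOTLESS) update. Their main result \cite[Props.~2 and~3]{yu} consists of three necessary conditions and three corresponding sample bounds $n_1,n_2,n_3$. Their proof, the only one we know of, first rewrites the problem in terms of $\bm{D}^{-1}$. It obtains one condition by normalising that matrix and counting equations, and the other two by comparing null spaces and column spans. The bounds $n_1$ and $n_2$ are then derived separately, each from Hoeffding's inequality and a quadratic inequality.

This paper proves the same result with fewer ingredients.
\begin{itemize}
\item All three conditions follow from adding to one row of $\bm{X}$ a combination of the others. The reformulation, the normalisation and the equation count are not needed.
\item Only one tail estimate is made, and it is proved in full. The identity $n_2(\epsilon)=n_1((\epsilon/m)^m)$ and the independence of the rows replace the second estimate.
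\item Separately, we prove a sufficient bound for unique recovery, which \cite{yu} left for future work. The proof of the main result does not depend on it.
\end{itemize}

Several of the ideas have precedents. The rank condition reached by our row operation is the classical one \cite{anderson,peeters}, and it is equivalent to the span condition in \cite{yu}. Our tail estimate is a case of the binomial bound of Okamoto \cite{okamoto} and Hoeffding \cite{hoeffding}. We prove it by merging the likelihood ratio argument of \cite{chen} and \cite[Sec.~3.4]{mulzer} with the usual calculus proof of Pinsker's inequality, so that relative entropy never appears. The passage from $n_1$ to $n_2$ is an instance of the tensor power trick. The union bound for $n_3$ is taken from \cite{yu}.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:exact} presents the main result. Section~\ref{sec:sufficient} gives the sufficient bound, and Section~\ref{sec:conclusion} concludes.

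\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\bm{I}$ for the identity matrix and $\bm{e}_i$ for its $i$-th column. The submatrix of $\bm{M}$ with rows in $\mathcal{R}$ and columns in $\mathcal{C}$ is $\bm{M}_{\mathcal{R},\mathcal{C}}$. A superscript $c$ denotes the complement of an index set.

\section{Dictionary Update: The Background}\label{sec:background}
Let $m\ge2$. The samples are $\bm{Y}=\bm{D}_0\bm{X}_0$, where $\bm{D}_0\in\mathbb{R}^{m\times m}$ is invertible and $\bm{X}_0\in\mathbb{R}^{m\times n}$. Let $\Omega\subseteq[m]\times[n]$ be the support of $\bm{X}_0$, and let $\Omega_i\subseteq[n]$ be the support of its $i$-th row. Given $\bm{Y}$ and $\Omega$, the task is to find $\bm{D}\in\mathbb{R}^{m\times m}$ and $\bm{X}\in\mathbb{R}^{m\times n}$ with
\begin{equation}\label{eq:update}
\bm{Y}=\bm{D}\bm{X},\qquad X_{i,j}=0\ \text{ for }(i,j)\notin\Omega .
\end{equation}
Rescaling the dictionary columns always produces further solutions, so uniqueness is understood as follows.

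\begin{defn}[Unique Recovery]
Recovery is \emph{unique} if every solution of \eqref{eq:update} equals $(\bm{D}_0\bm{S},\bm{S}^{-1}\bm{X}_0)$ for an invertible diagonal matrix $\bm{S}$.
\end{defn}

\section{Exact Recovery of the Dictionary}\label{sec:exact}

\subsubsection{The Necessary Conditions}
For $i\in[m]$, keep the columns of $\bm{X}_0$ in which row $i$ is zero, and then delete that row:
\[
\bm{B}_i=(\bm{X}_0)_{\{i\}^c,\,\Omega_i^c}.
\]
All three conditions can be read from these matrices.

\begin{prop}[{\cite[Prop.~2]{yu}}]\label{prop:necessary}
Unique recovery implies the following.
\begin{enumerate}
\item $n\ge m+|\Omega|/m-1$.
\item $|\Omega_i^c|\ge m-1$ for every $i\in[m]$.
\item $\Omega_{i'}\not\subseteq\Omega_i$ whenever $i\ne i'$; that is, some column of $\bm{X}_0$ is zero in row $i$ and nonzero in row $i'$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that the rows of $\bm{B}_i$ are linearly dependent. Then there is $\bm{v}\ne\bm{0}$ with $v_i=0$ such that $\bm{v}^T\bm{X}_0$ vanishes on $\Omega_i^c$. Adding $\bm{v}^T\bm{X}_0$ to row $i$ preserves the prescribed zeros, and $(\bm{e}_i\bm{v}^T)^2=\bm{0}$. Hence
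\[
\bm{D}=\bm{D}_0(\bm{I}-\bm{e}_i\bm{v}^T),\qquad
\bm{X}=(\bm{I}+\bm{e}_i\bm{v}^T)\bm{X}_0
\]
solve \eqref{eq:update}. This contradicts uniqueness, since $\bm{I}-\bm{e}_i\bm{v}^T$ is not diagonal.

So $\bm{B}_i$ has $m-1$ independent rows. It therefore has at least $m-1$ columns and no zero row, which are conditions 2 and~3. Averaging condition 2 over $i$ gives condition~1.
\end{proof}

\subsubsection{The Number of Samples}
In the model of \cite{yu}, $\bm{D}_0$ has independent $\mathcal{N}(0,1/m)$ entries, so it is almost surely invertible. The entries of $\bm{X}_0$ are independent with the following law.

\begin{defn}
The Bernoulli--Gaussian law $BG(\theta)$ is that of a variable which is drawn from $\mathcal{N}(0,1)$ with probability $\theta$ and is zero otherwise.
\end{defn}

Thus each position belongs to $\Omega$ independently with probability $\theta$. This is all that the next result uses.

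\begin{prop}[Sample Bounds, {\cite[Prop.~3]{yu}}]\label{prop:samples}
Let $\theta,\epsilon\in(0,1)$. Set
\begin{align*}
c_1&=1-\frac{\ln\epsilon}{4m(m-1)(1-\theta)},\\
c_2&=1-\frac{\ln\epsilon-\ln m}{4(m-1)(1-\theta)},\\
n_k&=\frac{m-1}{1-\theta}\Bigl(c_k+\sqrt{c_k^2-1}\Bigr),\quad k=1,2,\\
n_3&=\frac{\ln\epsilon-\ln m-\ln(m-1)}{\ln(1-\theta(1-\theta))}.
\end{align*}
For $k=1,2,3$, if $n\ge n_k$, then condition $k$ fails with probability at most $\epsilon$. Moreover, $n_1\le n_2$. For $n\ge\max(n_2,n_3)$ all three guarantees therefore apply, and the conditions hold simultaneously with probability at least $1-2\epsilon$.
\end{prop}

\begin{proof}
The argument is given in Appendix~\ref{app:proof}.
\end{proof}

\begin{rem}\label{rem:joint}
The last clause of \cite[Prop.~3]{yu} is stated without a probability. It cannot be a sure statement, since $\bm{X}_0=\bm{0}$ has positive probability. The value $1-2\epsilon$ is what the estimates there give. Appendix~\ref{app:joint} shows that the simultaneous statement would be false with $1-\epsilon$.
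\end{rem}

\begin{rem}
The only other case in which any of the bounds is defined is $\theta=0$, for $n_1$ and $n_2$. It is trivial, because then $\Omega=\emptyset$ and $n_1,n_2\ge m-1$. Both propositions also hold for a tall dictionary with $m$ independent columns, with unchanged proofs.
\end{rem}

\begin{cor}[Asymptotics, {\cite[Cor.~1]{yu}}]\label{cor:asymptotic}
Fix $\theta\in(0,1)$ and let $m\to\infty$ with $n/m\to\bar n>1/(1-\theta)$. Then the probability that all three conditions hold tends to one.
\end{cor}

Indeed, for each fixed $\epsilon$ we have $c_2\to1$, so $n_2/m\to1/(1-\theta)$, while $n_3/m\to0$.

\section{A Sufficient Number of Samples}\label{sec:sufficient}
The matrices $\bm{B}_i$ also give a guarantee for recovery itself. It is enough to evaluate $n_2$ at a slightly larger dimension. The proof combines the classical rank condition \cite{peeters} with an argument of Odlyzko \cite{odlyzko} (see also \cite[Lemma~3.1]{nw}). Both are proved below.

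\begin{prop}[Sufficient Bound]\label{prop:sufficient}
In the setting of Proposition~\ref{prop:samples}, let
\[
r=\left\lfloor\frac{\ln(\theta\epsilon/m)}{\ln(1-\theta)}\right\rfloor ,
\]
and let $n_4$ be the value of $n_2$ with $m+r$ in place of $m$. If $n\ge n_4$, then recovery is unique with probability at least $1-2\epsilon$.
\end{prop}

\begin{proof}
Append $r$ independent $BG(\theta)$ rows to $\bm{X}_0$ and apply Proposition~\ref{prop:samples}. With probability at least $1-\epsilon$, every row has at least $m+r-1$ zeros. Now discard the extra rows.

Condition on row $i$ alone, and suppose that it has $z\ge m+r-1$ zeros. The entries of $\bm{B}_i$ are independent, and each takes any given value with probability at most $1-\theta$. In a subspace of $\mathbb{R}^z$ of dimension at most $k$, some $k$ coordinates determine the others. So row $k+1$ of $\bm{B}_i$ lies in the span of the preceding rows with probability at most $(1-\theta)^{z-k}$. The rows of $\bm{B}_i$ are thus linearly dependent with probability at most
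\[
\sum_{k=0}^{m-2}(1-\theta)^{z-k}\le\frac{(1-\theta)^{r+1}}{\theta}\le\frac{\epsilon}{m}.
\]
By a union bound, every $\bm{B}_i$ has rank $m-1$ with probability at least $1-2\epsilon$.

On this event, $\bm{v}^T\bm{X}_0$ vanishes on $\Omega_i^c$ only if $\bm{v}$ is a multiple of $\bm{e}_i$. Taking $i=1,2$ shows that $\bm{v}^T\bm{X}_0=\bm{0}$ forces $\bm{v}=\bm{0}$, so $\bm{Y}$ has rank $m$. Every solution of \eqref{eq:update} then has $\bm{D}$ invertible and $\bm{X}=\bm{D}^{-1}\bm{D}_0\bm{X}_0$. Row $i$ of $\bm{X}$ vanishes on $\Omega_i^c$, so row $i$ of $\bm{D}^{-1}\bm{D}_0$ is a multiple of $\bm{e}_i^T$. Hence $\bm{D}^{-1}\bm{D}_0$ is diagonal.
\end{proof}

\begin{cor}[Sharp Threshold]
Fix $\theta\in(0,1)$ and let $m\to\infty$ with $n/m\to\bar n>0$. The probability of unique recovery tends to one if $\bar n>1/(1-\theta)$, and to zero if $\bar n<1/(1-\theta)$.
\end{cor}

For the first claim, $r=O(\ln m)$ for each fixed $\epsilon$, so $n_4/m\to1/(1-\theta)$. For the second, the law of large numbers gives $|\Omega_1^c|/m\to(1-\theta)\bar n<1$ in probability, so condition~2 fails with probability tending to one. The threshold agrees with the one predicted in \cite{kmz} for square dictionaries and an unknown pattern.

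\section{Conclusion}\label{sec:conclusion}
The necessary conditions and sample bounds of \cite{yu} follow from one row operation, one derivative, independence and the union bound. Increasing the dimension in $n_2$ by a logarithmic term makes that bound sufficient for unique recovery. We have not determined the best guarantee for unique recovery at exactly $\max(n_2,n_3)$ samples.

\appendices
\section{Proof of Proposition~\ref{prop:samples}}\label{app:proof}
Put $\tau=1-(m-1)/n<1$. Condition 1 says that $|\Omega|\le\tau mn$, and condition 2 says that $|\Omega_i|\le\tau n$ for every~$i$.

\emph{Condition 1.} Let $x=(1-\theta)n/(m-1)$, so that $\tau-\theta=(1-\theta)(1-1/x)$. The hypothesis $n\ge n_1$ reads $x\ge c_1+\sqrt{c_1^2-1}$, which gives $x>1$ and $x+1/x\ge2c_1$. Thus $\tau>\theta$ and
\begin{align*}
2mn(\tau-\theta)^2&=2m(m-1)(1-\theta)(x+1/x-2)\\
&\ge-\ln\epsilon .
\end{align*}
Fix a pattern with $s>\tau mn$ nonzero positions. Its probability under $BG(t)$ is $w(t)=t^s(1-t)^{mn-s}$. Since $t(1-t)\le1/4$,
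\[
\frac{d}{dt}\ln w(t)=\frac{s-mnt}{t(1-t)}\ge4mn(\tau-t),\qquad\theta\le t\le\tau .
\]
Integration gives $w(\theta)\le e^{-2mn(\tau-\theta)^2}w(\tau)\le\epsilon\,w(\tau)$. Sum over all such patterns. The probabilities $w(\tau)$ add up to at most one, so $\Pr(|\Omega|>\tau mn)\le\epsilon$.

\emph{Condition 2.} Replacing $\epsilon$ by $(\epsilon/m)^m$ turns $c_1$ into $c_2$, and hence $n_1$ into $n_2$. As $(\epsilon/m)^m\le\epsilon$, this shows that $n_1\le n_2$. If every row has more than $\tau n$ nonzeros, then $|\Omega|>\tau mn$. The rows are independent and identically distributed, so for $n\ge n_2$ the bound just proved gives
\[
\Pr(|\Omega_1|>\tau n)^m\le\Pr(|\Omega|>\tau mn)\le(\epsilon/m)^m .
\]
Each row therefore violates condition 2 with probability at most $\epsilon/m$, and there are $m$ rows.

\emph{Condition 3.} Each of the $m(m-1)$ inclusions $\Omega_{i'}\subseteq\Omega_i$ has probability $(1-\theta(1-\theta))^n$. For $n\ge n_3$ this is at most $\epsilon/(m(m-1))$.

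Finally, condition 2 implies condition 1. So for $n\ge\max(n_2,n_3)$, the probability that any condition fails is at most $2\epsilon$.\hfill$\square$

\section{An Example for Remark~\ref{rem:joint}}\label{app:joint}
This example is not used in any proof above. Take $\theta=1/2$, $n=10(m-1)$ and $\epsilon=m(m-1)(3/4)^n$, with $m$ large. Then $n=n_3$. Also $c_2\le1+5\ln(4/3)<5/2$, so $n_2<4(m-1)c_2<n$.

The probabilities of the inclusions $\Omega_{i'}\subseteq\Omega_i$, $i\ne i'$, sum to exactly $\epsilon$. A single column is compatible with two distinct inclusions with probability $5/8$ if they share $i$ or share $i'$, with probability $9/16$ if they involve four rows, and with probability $1/2$ otherwise.

Let $A$ be the event $|\Omega_1^c|=m-2$, on which condition 2 fails. Given $A$, an inclusion has probability $2^{2-m}$, $2^{m-2-n}$ or $(3/4)^n$, of which the first is the largest. By Bonferroni's inequality, some condition fails with probability at least
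\[
\epsilon+(1-m^2\,2^{2-m})\Pr(A)-m^4(5/8)^n .
\]
Here $\Pr(A)=\binom{n}{m-2}2^{-n}$, and Stirling's formula gives
\[
\Pr(A)^{1/n}\to\bigl(2\cdot0.1^{0.1}\cdot0.9^{0.9}\bigr)^{-1}>0.69>5/8 .
\]
For large $m$ the failure probability thus exceeds $\epsilon$, although $n=\max(n_2,n_3)$.

\begin{thebibliography}{99}
\bibitem{elad} M.~Elad and M.~Aharon, ``Image denoising via sparse and redundant representations over learned dictionaries,'' \emph{IEEE Trans. Image Process.}, vol.~15, no.~12, 2006.
\bibitem{mod} K.~Engan, S.~O. Aase, and J.~H. Hus{\o}y, ``Method of optimal directions for frame design,'' in \emph{Proc. ICASSP}, 1999.
\bibitem{ksvd} M.~Aharon, M.~Elad, and A.~Bruckstein, ``K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~11, 2006.
\bibitem{simco} W.~Dai, T.~Xu, and W.~Wang, ``Simultaneous codeword optimization (SimCO) for dictionary update and learning,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~12, 2012.
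\bibitem{sww} D.~A. Spielman, H.~Wang, and J.~Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. COLT}, 2012; arXiv:1206.5882.
\bibitem{cohen} J.~E. Cohen and N.~Gillis, ``Identifiability of complete dictionary learning,'' \emph{SIAM J. Math. Data Sci.}, vol.~1, no.~3, pp.~518--536, 2019.
\bibitem{kmz} F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a, ``Phase diagram and approximate message passing for blind calibration and dictionary learning,'' arXiv:1301.5898, 2013.
\bibitem{zheng} L.~Zheng, E.~Riccietti, and R.~Gribonval, ``Identifiability in two-layer sparse matrix factorization,'' arXiv:2110.01235, 2021.
\bibitem{anderson} T.~W. Anderson and H.~Rubin, ``Statistical inference in factor analysis,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~5, 1956, pp.~111--150.
\bibitem{peeters} C.~F.~W. Peeters, ``Rotational uniqueness conditions under oblique factor correlation metric,'' \emph{Psychometrika}, vol.~77, pp.~288--292, 2012.
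\bibitem{yu} Q.~Yu, W.~Dai, Z.~Cvetkovi\'c, and J.~Zhu, ``Dictionary learning with BLOTLESS update,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020; arXiv:1906.10211.
\bibitem{okamoto} M.~Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' \emph{Ann. Inst. Statist. Math.}, vol.~10, pp.~29--35, 1959.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{chen} X.~Chen, ``A likelihood ratio approach for probabilistic inequalities,'' arXiv:1308.4123, 2013.
\bibitem{mulzer} W.~Mulzer, ``Five proofs of Chernoff's bound with applications,'' arXiv:1801.03365, 2018.
\bibitem{odlyzko} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
\bibitem{nw} H.~H. Nguyen and M.~M. Wood, ``Random integral matrices: universality of surjectivity and the cokernel,'' arXiv:1806.00596, 2018.
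\end{thebibliography}
\end{document}
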